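# How Many Trainings Does Class Combination Need? Bounds for Black-box Empirical Risk Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The information-theoretic classification accuracy (ITCA) of Zhang, Chen, Zhang and Li scores a combination of $K_0$ class labels by training a classifier on it. Exhaustive search therefore costs a Bell number of trainings. We study how many trainings are necessary when the label proportions are known and the classification algorithm is a black box that exactly minimizes weighted training error over a class of dimension $d$. For equally frequent labels we obtain three results.

1. A strategy that ends with one trained classifier needs $K_0^{(1-o(1))K_0}$ trainings, in the worst case, to come within an additive constant of the optimal ITCA. This holds at every sample size.
2. A strategy that ends with an ensemble can come within $\varepsilon$ in expectation, on every distribution, using $O(K_0\log^3K_0/\varepsilon^2)$ trainings and a polynomial-size sample. At least $(1-o(1))K_0$ trainings are necessary in the worst case.
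3. With $m$ points per label and $T$ trainings, the minimax regret for forming $K$ equal-sized classes, $K$ even, has order
$$\log K\cdot\min\Big\{1,\sqrt{\frac{d}{m\min\{K_0,\log T\}}}\Big\}.$$
This holds for $(mK_0)^4\le T\le e^{cd}$, up to universal constants if unlabeled data are available and up to a factor $\log^2(mK_0)$ otherwise.

These bounds count trainings, and the remaining computation may be exponential. For ordinal labels it can be made polynomial at the cost of a factor of four in ITCA.

**Keywords:** multi-class classification, class label combination, oracle complexity, ensembles, minimax rates.

## 1 Introduction

Disease grades, age groups and cell types are often recorded more finely than the features can predict. Zhang et al. (2022) proposed ITCA to decide which labels to combine. It rewards each correct prediction by the negative log proportion of the combined class, so coarse classes earn less. A main attraction of ITCA is that it can be used with any classification algorithm.

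That generality has a cost, because each candidate combination needs its own classifier. Zhang et al. accordingly measure a search strategy by the number of classifiers it trains. They replace exhaustive search by greedy search and breadth-first search (BFS), and their optimality analysis concerns an idealized classifier. This leaves a basic question open: can a feasible number of trainings do as well as exhaustive search?

We answer this question for algorithms that minimize weighted training error and are used as black boxes, assuming known label proportions. The answer depends first on what a strategy returns. If it returns one trained classifier, as greedy search and BFS do, exhaustive search is essentially unavoidable in the worst case. If it may return an ensemble, a nearly linear number of trainings suffices (Table 1).

**Table 1.** Worst-case number of trainings for expected regret at most 1, with equal label proportions, all combinations allowed, and a sufficiently large sample.

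| Final classifier | Necessary | Sufficient |
|---|---|---|
| One trained classifier | $K_0^{(1-o(1))K_0}$ | $K_0^{K_0}$ (exhaustive search) |
| Ensemble | $(1-o(1))K_0$ | $O(K_0\log^3K_0)$ |

The answer depends next on the sample size. Exhaustive search pools the data of all $K_0$ labels. We show that, in the worst case, $T$ trainings can pool the data of about $\log T$ labels and no more. Corollary 6 states the range and precision of this claim.

Three lines of research are related to this work. The first constructs simulated labels that a family of tests cannot distinguish from real ones (Trevisan et al., 2009). It includes decision calibration (Zhao et al., 2021) and omniprediction (Gopalan et al., 2022, 2023), where one predictor serves many losses. Near-optimal oracle-efficient methods are known for binary outcomes (Okoroafor et al., 2025; Okoroafor, 2026a). For broad multi-class loss families, the sample complexity can be exponential in the number of labels (arXiv:2612.32399).

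The second line aggregates given classifiers by a minimax rule (Balsubramani and Freund, 2015).

The third studies the limits of learning oracles. Such limits are known in online learning (Hazan and Koren, 2016) and reinforcement learning (Golowich et al., 2024; Rohatgi and Foster, 2025). Okoroafor (2026b) examines why separate oracles for two classes do not suffice for their product. Deng and Qiao (2024) prove NP-hardness of assigning tasks to a few shared classifiers, and they note that their result does not cover general improper learners.

Our algorithm takes the simulation principle from the first line and minimax aggregation from the second. We claim neither idea as new. Our contribution is the training complexity of class combination: an algorithm for a range of budgets from polynomial to exponential, together with unconditional lower bounds that also cover ensembles.

Section 2 gives the formulation and the search strategy. Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in Appendices A–C.

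## 2 Method

### 2.1 Problem formulation

Logarithms are natural, and $c,C$ denote positive universal constants. We make the usual measurability assumptions for empirical processes.

Let $(X,Y)\sim P$, where $Y\in[K_0]$ has known proportions $p_y>0$. Fix $n\ge K_0$. For each label $y$ we observe $n_y=\lceil np_y\rceil$ independent points $X_{y,i}$ from the law of $X$ given $Y=y$. Write
$$Pf=\mathbb E f(X,Y),\qquad \widehat Pf=\sum_y\frac{p_y}{n_y}\sum_{i=1}^{n_y}f(X_{y,i},y).$$

Fix $2\le K\le K_0$. A *class combination* is a map $\pi:[K_0]\to[K]$, which need not be onto. Put
$$\omega_\pi(y)=-\log \mathbb P\big(\pi(Y)=\pi(y)\big).$$
For a possibly randomized classifier $\phi$, the population-level criterion of Zhang et al. is
$$\mathrm{ITCA}(\pi,\phi)=\mathbb E\big[\omega_\pi(Y)\mathbf 1\{\phi(X)=\pi(Y)\}\big].$$
Let $\mathcal A$ be the set of allowed combinations, and let $W=\max_{\pi\in\mathcal A,y}\omega_\pi(y)$. We assume $W>0$. For equal proportions, $W\le\log K_0$.

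A *classification algorithm* has a class $\mathcal H$ of maps from features to $[K]$. One *training* takes available points $x_i$ and real rewards $r(i,k)$, and returns an $h\in\mathcal H$ maximizing $\sum_i r(i,h(x_i))$. Equivalently, it minimizes weighted error on a dataset in which a point may appear with several labels.

The algorithm has *dimension at most* $d$, where $d\ge1$, if $\{s\circ h:h\in\mathcal H\}$ has VC dimension at most $d$ for every $s:[K]\to\{\pm1\}$. This holds in particular if $|\mathcal H|\le2^d$. The benchmark is
$$\mathrm{OPT}=\sup_{\pi\in\mathcal A,\ h\in\mathcal H}\mathrm{ITCA}(\pi,h).$$

**Definition (black-box strategy).** A $(T,\ell)$-strategy is a randomized procedure that makes at most $T$ adaptive trainings. It sees the sample labels and the predictions of each trained classifier on the available points. It does not otherwise read the features. It returns $\widehat\pi\in\mathcal A$ and a classifier $\widehat\phi$ whose prediction is a randomized function of the predictions of at most $\ell$ trained classifiers. Its *regret* is
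$$\mathrm{OPT}-\mathbb E\,\mathrm{ITCA}(\widehat\pi,\widehat\phi).$$

Greedy search, BFS and exhaustive search, with or without cross-validation, are black-box strategies with $\ell=1$. Exhaustive maximization of the empirical ITCA has regret at most
$$CW\sqrt{(d+K_0)/n},\tag{1}$$
as shown after Lemma 7.

### 2.2 Search strategy

The strategy keeps a simulated label distribution $q_i$ at each of several *reference points* $U_i$, which have weights $a_i$. There are two choices.

- Use the labeled feature vectors with their weights $p_y/n_y$, and set $N=n$.
- Use $N\ge n$ independent unlabeled points, each with weight $1/N$.

In either case there are at most $2N$ independent reference points, and $a_i\le1/N$. The measure $Q=\sum_i a_i\delta_{U_i}$ is unbiased for the law of $X$. Define
$$Q_qf=\sum_i a_i\sum_yq_i(y)f(U_i,y),\qquad
V_\pi(q_i)=\max_{k\in[K]}\sum_{y:\pi(y)=k}\omega_\pi(y)q_i(y).$$
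Thus $\sum_i a_iV_\pi(q_i)$ is the best ITCA of $\pi$ under the simulated labels, with the weights $\omega_\pi$ held fixed. Computing it requires no training. Trainings are used only to detect errors in the simulation.

**Algorithm 1 (simulated-label search).** Choose a block size $j\in[K_0]$ and a number of rounds $R$. Split the labels into $b=\lceil K_0/j\rceil$ blocks of size at most $j$. Start with every $q_i^1$ uniform, and put $\eta=\sqrt{8\log K_0/R}\,/(3W)$. For $t=1,\dots,R$:

1. **Combine.** Choose $\pi_t\in\mathcal A$ maximizing $\sum_i a_iV_\pi(q_i^t)$. Let $k_{t,i}$ be a class attaining $V_{\pi_t}(q_i^t)$.

2. **Train.** Draw $s_t:[K]\to\{\pm1\}$ uniformly. For each block $B$ and each $\tau\in\{\pm1\}^B$, train $h$ to maximize
$$(\widehat P-Q_{q^t})\big[\mathbf 1\{y\in B\}\tau(y)s_t(h(x))\big].$$
Keep the best pair $(\tau_B,h_B)$ for each block. Set $g_t(x,y)=W\tau_B(y)s_t(h_B(x))$ for $y\in B$.

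3. **Update.** Set
$$c_{t,i}(y)=\omega_{\pi_t}(y)\mathbf 1\{\pi_t(y)=k_{t,i}\}-g_t(U_i,y),\qquad q_i^{t+1}(y)\propto q_i^t(y)e^{-\eta c_{t,i}(y)}.$$

At a new point $x$, let the distributions $z_1^x,\dots,z_R^x$ on $[K]$ solve the linear program
$$\Psi(x)=\max_{z_1,\dots,z_R}\ \min_{y\in[K_0]}\ \frac1R\sum_{t=1}^R\big[\omega_{\pi_t}(y)z_t(\pi_t(y))-g_t(x,y)\big],\tag{2}$$
with ties broken by a fixed rule. Draw $\widehat t$ uniformly from $[R]$. Return $\widehat\pi=\pi_{\widehat t}$ and the classifier $\widehat\phi(x)\sim z_{\widehat t}^x$.

**Theorem 1.** *Algorithm 1 is an $(Rb2^j,Rb)$-strategy. Suppose that Step 1 attains at least a fraction $\alpha\in(0,1]$ of its maximum. For every distribution with the given proportions and every classification algorithm of dimension at most $d$,*
$$\mathbb E\,\mathrm{ITCA}(\widehat\pi,\widehat\phi)\ge\alpha\,\mathrm{OPT}-CW\left[\sqrt{b(d+j)}\left(\frac1{\sqrt n}+\frac{\log^2N}{\sqrt N}\right)+\sqrt{\frac{\log K_0}{R}}\right].$$

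Take $\alpha=j=1$ and $N=n$. For $0<\varepsilon\le W$, regret at most $\varepsilon$ is then achieved with
$$O(K_0W^2\log K_0/\varepsilon^2)$$
trainings, provided $n/\log^4n\ge CW^2K_0d/\varepsilon^2$. Larger blocks trade trainings for data. For $j\le d$, they divide the required sample size by about $j$ and multiply the number of trainings by about $2^j/j$.

### 2.3 Ordinal labels

A combination is *ordinal* if each of its classes is an interval. This structure helps both statistically and computationally.

**Proposition 2.** *Take $N=n$ and an algorithm of dimension at most $d$.*

*(a) If every member of $\mathcal A$ is ordinal, there is a strategy with at most $RKK_0^2$ trainings and regret at most*
$$CW\Big[\log^2n\sqrt{Kd/n}+\sqrt{\log K_0/R}\Big].$$

*(b) If $K=K_0$ and $\mathcal A$ consists of all ordinal combinations, Step 1 can be solved with $\alpha=1/4$ in polynomially many arithmetic operations. With $j=1$, Algorithm 1 then needs polynomially many operations and trainings.*

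## 3 Limits of black-box search

Throughout this section $p_y=1/K_0$.

### 3.1 Unlimited data

**Theorem 3.** *Let $\mathcal A$ contain all maps $[K_0]\to[K]$, and let $T\ge1$. There is a classification algorithm of dimension $O(K_0^4+\log T)$ with the following property. For every sample size and every $(T,\ell)$-strategy, some distribution has $\mathrm{OPT}\ge\log(K/3)$, while with probability at least $1/2$,*
$$\mathrm{ITCA}(\widehat\pi,\widehat\phi)\le\log2+\frac{\ell\log(8T)}{K_0}.$$
*Consequently, regret at most 1 on every distribution requires*
$$\ell\log(8T)\ge K_0\log(K/134).\tag{3}$$

Take $K=K_0$. Substituting $\ell=1$ and $\ell=T$ in (3) gives the two lower bounds in Table 1. In particular, greedy search can end with ITCA at most $\log2+o(1)$ when the optimum is $\log K_0-O(1)$.

### 3.2 Limited data

Now suppose that each label has $m$ points, so $n=mK_0$. Call $\mathcal A$ *balanced* if it consists of all combinations with $K$ classes of equal size. In that case $W=\log K$.

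**Theorem 4.** *Let $d\ge256\log(8T)$ be an integer, and put*
$$\varepsilon_T=\min\left\{1,\sqrt{\frac{d}{512\,m\min\{K_0,\log(8T)\}}}\right\}.$$
*In each case below there is an algorithm of dimension at most $d$ for which every strategy with $T$ trainings has, on some distribution, at least the stated regret.*

*(a) The regret is at least $\varepsilon_T/4$ if $K\ge3$ and all maps are allowed.*

*(b) The regret is at least $\frac38\varepsilon_T\log K$ if $K$ is even, $K$ divides $K_0$, and $\mathcal A$ is balanced.*

*Both bounds allow any ensemble size and any number of unlabeled points.*

The obstacle persists when the combined classes can be predicted without error.

**Proposition 5.** *Allow all maps and no unlabeled data. Let $d\ge8m\log(8Tm)$ be an integer. There is an algorithm of dimension at most $d$ such that, for every strategy with $T$ trainings, some distribution has both of the following properties.*

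- *Some combination is predicted perfectly by a member of $\mathcal H$ and has ITCA at least $\log(K/3)$.*
- *With probability at least $1/2$, the strategy's ITCA is at most $1/e$.*

Theorems 1 and 4 together determine the minimax rate.

**Corollary 6.** *In the setting of Theorem 4(b), suppose also that $T\ge n^4$. Let $\mathcal R_T$ be the minimax regret of strategies with $T$ trainings, over all algorithms of dimension at most $d$ and all distributions with equal proportions. If unlabeled data are available, then*
$$\tfrac38\varepsilon_T\log K\le\mathcal R_T\le C\varepsilon_T\log K.$$
*Without unlabeled data, the upper bound is multiplied by $\log^2n$.*

*Proof.* The lower bound is Theorem 4(b). For the upper bound, take $R=n$ and $j=\min\{K_0,\lfloor\frac12\log_2T\rfloor\}$ in Theorem 1. The number of trainings is at most $n^2\sqrt T\le T$. Moreover,
$$b\le2K_0/j,\qquad j\le d,\qquad\log K_0\le d,\qquad j\ge c\min\{K_0,\log(8T)\}.$$
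With unlabeled data, choose $N$ so that $\log^2N/\sqrt N\le1/\sqrt n$. Otherwise take $N=n$. Finally, regret never exceeds $\log K$. ∎

### 3.3 Some theoretical remarks

**Class names.** Theorem 3 does not depend on the algorithm's being sensitive to the names of classes. A training over the closure of $\mathcal H$ under renaming can be simulated by $K!$ trainings over $\mathcal H$. Hence (3) holds for such an algorithm with $T$ replaced by $K!\,T$. Taking $\ell=1$ and $K=\lceil K_0/\log K_0\rceil$ still gives $\log T\ge(1-o(1))K_0\log K_0$. The logarithm of the Bell number is at most $K_0\log K_0$.

**Other weights.** The proof of Theorem 1 uses only that the weights are known and lie in $[0,W]$. It therefore covers bounded user-specified trade-offs between accuracy and resolution, an extension suggested by Zhang et al.

**Inexact training.** If each training in block $B$ falls short of its maximum by at most $\delta\sum_{y\in B}p_y$, the same proof loses an additional $W\delta$.

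**Meaning of the guarantee.** Theorem 1 concerns the pair $(\widehat\pi,\widehat\phi)$. It does not say that one fresh training on $\widehat\pi$ would do equally well. Theorem 3 rules out such a guarantee for a polynomial budget.

## 4 Conclusion

For black-box empirical risk minimizers, the cost of class combination has two sources. Insisting on one trained classifier forces nearly exhaustive search in the worst case, even with unlimited data. An ensemble removes this cost. Having few points per label creates a second cost that no ensemble removes, because the worst-case statistical benefit of $T$ trainings grows only like $\log T$.

The lower bounds use constructed algorithms and distributions. They do not exclude better strategies that exploit the structure of a particular method, such as linear discriminant analysis. We have not removed the logarithmic gap that remains without unlabeled data, and for nominal labels we give no polynomial-time implementation of Step 1.

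## Appendix A Properties of simulated-label search

We use symmetrization, Dudley's entropy bound, and two facts about a binary class of VC dimension at most $d$ (van der Vaart and Wellner, 1996). It has at most $(L+1)^d$ restrictions to $L$ points. Its covering number at radius $\rho\le1$, in $L_2$ of any probability measure, is at most $(C/\rho)^{Cd}$.

### A.1 Two uniform deviation bounds

**Lemma 7.** *Fix $s:[K]\to\{\pm1\}$. Let $\mathcal G_s$ consist of the functions*
$$g(x,y)=W\tau(y)s(h_B(x)),\qquad y\in B,$$
*where $\tau\in\{\pm1\}^{K_0}$ and each block has its own $h_B\in\mathcal H$. Then*
$$\mathbb E\sup_{g\in\mathcal G_s}(\widehat P-P)g\le CW\sqrt{b(d+j)/n}.$$

*Proof.* Within one block, the functions $\tau(y)s(h(x))$ have covering numbers at most $2^j(C/\rho)^{Cd}$. The squared sample weights in the block sum to
$$\sum_{y\in B}p_y^2/n_y\le p(B)/n,\qquad\text{where } p(B)=\sum_{y\in B}p_y.$$
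Symmetrization and Dudley's bound show that the block contributes at most $CW\sqrt{p(B)(d+j)/n}$. Now use $\sum_B\sqrt{p(B)}\le\sqrt b$. ∎

Write $u_{\pi,h}(x,y)=\omega_\pi(y)\mathbf 1\{h(x)=\pi(y)\}$. For uniform $s$,
$$u_{\pi,h}(x,y)=\mathbb E_s\big[\omega_\pi(y)s(\pi(y))s(h(x))\big].\tag{4}$$
Let $\pi\in\mathcal A$ and $0\le\alpha\le1$. The vector with entries $\alpha\omega_\pi(y)s(\pi(y))/W$ lies in $[-1,1]^{K_0}$. Therefore $\alpha$ times the bracketed function in (4) lies in the convex hull of $\mathcal G_s$. With $\alpha=1$ and $j=K_0$, Lemma 7 thus bounds $\mathbb E\sup_{\pi,h}(\widehat P-P)u_{\pi,h}$, which proves (1).

The next lemma allows the reference points to be reused in every round. Its bound does not depend on $R$.

**Lemma 8.** *Let $\mathcal G$ be a class of functions with values in $[-W,W]$. Suppose that, on any $2N$ feature vectors, the pairs $(\pi,g)\in\mathcal A\times\mathcal G$ have at most $e^D$ distinct restrictions, where $D\ge1$. Then*
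$$\mathbb E\sup_\Psi(Q-P)\Psi\le CW\log N\sqrt{D\log K_0/N}.$$
*The supremum is over all functions (2) formed from finite sequences of such pairs.*

*Proof.* By the minimax theorem,
$$\Psi(x)=\min_q\frac1R\sum_t\Big[V_{\pi_t}(q)-\sum_yq(y)g_t(x,y)\Big],\tag{5}$$
where $q$ ranges over distributions on $[K_0]$.

We use Maurey's sampling argument (Pisier, 1981). Draw $L$ indices independently and uniformly from $[R]$. Let $\Psi'$ be the function formed from the sampled pairs. Fix $x$, and note that all summands in (2) and (5) lie in $[-W,2W]$.

To bound $\Psi'(x)$ from below, use the maximizers $z_t^x$ of the original program and apply Hoeffding's inequality for each label. To bound it from above, use the original minimizer in (5) and apply Hoeffding's inequality once. This gives
$$\mathbb P\big(|\Psi'(x)-\Psi(x)|>v\big)\le(K_0+1)e^{-2Lv^2/(9W^2)}.$$
Integrating the tail and averaging over $Q$ yields
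$$\mathbb E\|\Psi'-\Psi\|_{L_2(Q)}^2\le\Lambda^2/L,\qquad\Lambda^2=\tfrac92W^2\log\big(e(K_0+1)\big).$$

There are at most $e^{LD}$ possible restrictions of $\Psi'$. Since $\Lambda\ge3W$, taking $L=\lceil\Lambda^2/\rho^2\rceil$ shows that the $L_2(Q)$ covering numbers satisfy
$$\log\mathcal N(\rho)\le2D\Lambda^2/\rho^2\qquad(0<\rho\le3W).$$
The weights sum to one and are at most $1/N$. Symmetrization and Dudley's bound, truncated at $\rho_0=W/\sqrt N$, therefore give
$$\mathbb E\sup_\Psi(Q-P)\Psi\le C\rho_0+\frac C{\sqrt N}\int_{\rho_0}^{3W}\frac{\Lambda\sqrt D}{\rho}\,d\rho.$$
This is the stated bound. ∎

### A.2 Proof of Theorem 1

The counts of trainings and retained classifiers follow from Step 2. Fix $\pi^*\in\mathcal A$ and $h^*\in\mathcal H$. Put $u^*=u_{\pi^*,h^*}$ and $\bar g=R^{-1}\sum_tg_t$.

*Population bound.* By (2), for every $x$ and $y$,
$$\frac1R\sum_t\omega_{\pi_t}(y)z_t^x(\pi_t(y))\ge\bar g(x,y)+\Psi(x).$$
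Hence
$$\mathbb E\,\mathrm{ITCA}(\widehat\pi,\widehat\phi)\ge\mathbb E[P\bar g+P\Psi].\tag{6}$$

*Sample bound.* The losses $c_{t,i}$ lie in $[-W,2W]$. The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that
$$\min_y\frac1R\sum_tc_{t,i}(y)\ge\frac1R\sum_t\langle q_i^t,c_{t,i}\rangle-\delta_R,\qquad\delta_R=3W\sqrt{\frac{\log K_0}{2R}}.$$
Point masses at $k_{t,i}$ are feasible in (2), so the left side is at most $\Psi(U_i)$.

The class $h^*(U_i)$ is a candidate in the definition of $V_{\pi^*}(q_i^t)$. Step 1 therefore gives
$$\sum_i a_iV_{\pi_t}(q_i^t)\ge\alpha Q_{q^t}u^*.$$
Averaging over the reference points, we obtain
$$\widehat P\bar g+Q\Psi\ge\frac1R\sum_t\big[\alpha Q_{q^t}u^*+(\widehat P-Q_{q^t})g_t\big]-\delta_R.$$

Step 2 maximizes $(\widehat P-Q_{q^t})g$ over $\mathcal G_{s_t}$, and hence over its convex hull. The map $s_t$ is independent of the data and of $q^t$. By (4),
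$$\mathbb E_{s_t}(\widehat P-Q_{q^t})g_t\ge\alpha(\widehat P-Q_{q^t})u^*.$$
The simulated terms cancel in expectation, leaving
$$\mathbb E[\widehat P\bar g+Q\Psi]\ge\alpha\,\mathrm{ITCA}(\pi^*,h^*)-\delta_R.\tag{7}$$

*Comparison.* Applying Lemma 7 conditionally on each $s_t$ gives
$$\mathbb E(\widehat P-P)\bar g\le CW\sqrt{b(d+j)/n}.$$
For $\mathcal G=\bigcup_s\mathcal G_s$, the number of restrictions in Lemma 8 is at most
$$K^{K_0}\,2^K\,2^{K_0}\,(2N+1)^{bd}.$$
Since $K\le K_0\le\min\{N,bj\}$, we may take $D=Cb(d+j)\log N$. Thus
$$\mathbb E(Q-P)\Psi\le CW\log^2N\sqrt{b(d+j)/N}.$$
Combine these bounds with (6) and (7), and take the supremum over $\pi^*$ and $h^*$. ∎

## Appendix B Lower bounds

### B.1 Hiding one classifier among many

In each construction, $X=(Z_0,Z_1,\dots,Z_M)\in[K]^{M+1}$, and $\mathcal H$ consists of the coordinate maps. The law of the *planted* coordinate $Z_0$ depends on a random parameter $\xi$. The other coordinates are *decoys*. In a tie, the algorithm prefers decoys, and then the lowest index.

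A *column* lists one coordinate at all available points. Its *value* for a reward array is the objective of the corresponding training. The *blind run* is the run of the strategy, with the same data and random choices, after $Z_0$ is removed from $\mathcal H$.

**Lemma 9.** *Suppose that the decoy columns are mutually independent and independent of the planted column. Suppose that every reward array $r$ has a threshold $\theta(r)$ such that:*

*(i) the planted value exceeds $\theta(r)$ with probability at most $1/(8T)$;*

*(ii) at least $M'$ decoys each have value at least $\theta(r)$ with probability at least $\beta$.*

*If*
$$\beta(M'-T)\ge T\log M+\log(8T),\tag{8}$$
*then the actual and blind runs coincide with probability at least $3/4$. All probabilities include the randomness of $\xi$.*

*Proof.* Fix the strategy's random choices. The reward arrays of the blind run depend only on decoy columns. By (i), with probability at least $7/8$ the planted value exceeds none of their thresholds.

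Now fix a sequence of fewer than $T$ decoy indices. Supplying those columns as the successive answers determines the next reward array $r$. Conditionally on those columns, at least $M'-T$ other decoys independently reach $\theta(r)$ with probability at least $\beta$. They all fail with probability at most $e^{-\beta(M'-T)}$.

There are at most $TM^T$ such sequences. By (8), with probability at least $7/8$ some decoy reaches the threshold in every training of the blind run. On the intersection of the two events, restoring $Z_0$ changes no answer. ∎

We will apply this lemma conditionally on information about the labels of the available points.

**Lemma 10.** *Let $S$ be a finite sum of independent discrete random variables, each taking each of its possible values with probability at least $\rho$. Then $\mathbb P(S\ge\mathbb ES)\ge\rho/12$.*

*Proof.* Center the summands $S_i$, and let $\sigma^2=\mathbb ES^2$. We may assume $\sigma>0$. Since $S_i^2\le\mathbb ES_i^2/\rho$ almost surely, expanding the fourth moment gives $\mathbb ES^4\le3\sigma^4/\rho$. Hölder's inequality then gives $\mathbb E|S|\ge\sigma\sqrt{\rho/3}$. On the other hand,
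$$\tfrac12\mathbb E|S|=\mathbb E\max\{S,0\}\le\sigma\sqrt{\mathbb P(S\ge0)}.$$
Combining the two inequalities proves the claim. ∎

### B.2 Proof of Theorem 3

*Construction.* Let $\xi$ be uniform on $[K]^{K_0}$, and set $Z_0=\xi(Y)$. For each set $E\subseteq[K]^{K_0}$ with $|E|\ge K^{K_0}/(8T)$, define the kernel
$$\kappa_E(k\mid y)=\frac{|\{\pi\in E:\pi(y)=k\}|}{|E|}.$$
Include $M'$ decoys for each distinct kernel. Given $Y$, all decoys are independent and follow their kernels.

A kernel is specified by $KK_0+1$ integers between $0$ and $K^{K_0}$, so there are $e^{O(K_0^4)}$ kernels. Put $\beta=K^{-K_0}/12$. We can choose $M'$ to satisfy (8) with $\log M=O(K_0^4+\log T)$. This choice does not depend on the sample size.

*The planted coordinate stays hidden.* Condition on the labels $y_i$ of all available points. Given $r$, put $F(\pi)=\sum_i r(i,\pi(y_i))$. Let $\theta$ be the largest number with $\mathbb P(F(\xi)\ge\theta)\ge1/(8T)$. Then (i) holds.

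Take $E=\{\pi:F(\pi)\ge\theta\}$. The expected value of a decoy with kernel $\kappa_E$ is the average of $F$ over $E$, which is at least $\theta$. Every nonzero entry of the kernel is at least $K^{-K_0}$. Lemma 10 gives (ii), so Lemma 9 applies.

*Decoys carry little information.* For any decoy $Z$ with kernel $\kappa_E$, subadditivity of entropy gives
$$I(Y;Z)\le\log K-\frac1{K_0}\sum_yH(\kappa_E(\cdot\mid y))\le\log K-\frac{\log|E|}{K_0}\le\frac{\log(8T)}{K_0}.$$
The decoys are independent given $Y$. A classifier $\phi$ using $\ell$ of them therefore satisfies $I(Y;\phi(X))\le\ell\log(8T)/K_0$.

Let $Y'$ be an independent copy of $Y$. The Donsker–Varadhan inequality gives, for every $\pi$,
$$\mathrm{ITCA}(\pi,\phi)\le I(Y;\phi(X))+\log\mathbb E\,e^{\omega_\pi(Y')\mathbf 1\{\phi(X)=\pi(Y')\}}\le I(Y;\phi(X))+\log2.$$
For the last step, disagreement contributes at most 1 to the expectation. Agreement also contributes at most 1, because $e^{\omega_\pi}$ is the reciprocal of the class proportion. This proves the claimed bound for the blind run.

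*Fixing the distribution.* Let $\nu_k=|\xi^{-1}(k)|/K_0$. Then
$$\mathbb E\Big[K\sum_k\nu_k^2-1\Big]=\frac{K-1}{K_0}<1.$$
By Markov's inequality, more than half of all $\xi$ satisfy
$$\mathrm{OPT}\ge H(\nu)\ge-\log\sum_k\nu_k^2\ge\log(K/3).$$
By Lemma 9 and Markov's inequality, at least half of all $\xi$ make the two runs coincide with conditional probability at least $1/2$. Some $\xi$ has both properties.

Finally, put $x=\ell\log(8T)/K_0$. If $x\ge\log(K/2)$, then (3) holds. Otherwise, since ITCA never exceeds $\log K$, regret at most 1 implies
$$\log(K/3)-1\le\tfrac12(\log K+\log2+x).$$
This gives (3), because $18e^2<134$. ∎

### B.3 Proof of Theorem 4

*Construction.* Write $\varepsilon=\varepsilon_T$. We arrange some labels in disjoint pairs. Independently for each pair, assign $\xi_y=1$ to a uniformly chosen member and $\xi_y=-1$ to the other. Unpaired labels have $\xi_y=0$.

Let $\sigma_0\in\{\pm1\}$ have conditional mean $\varepsilon\xi_Y$. Let $\sigma_1,\dots,\sigma_M$ be independent fair signs, where $M=2^d-1$.

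In case (a), choose a multiple $\gamma\in(0,1]$ of $1/K_0$ maximizing $\gamma\log(1/\gamma)$, and call the maximum $f$. Comparison with $\lfloor K_0/2\rfloor/K_0$ shows that $\gamma\le1/2$ and $f\ge1/3$. Use $\gamma K_0$ pairs. Set $Z_l=1$ if $\sigma_l=1$, and $Z_l=2$ otherwise.

In case (b), split the labels into $K/2$ equal groups and pair all labels within groups. If $Y$ lies in group $G$, set $Z_l=2G-1$ when $\sigma_l=1$, and $Z_l=2G$ otherwise.

*Thresholds.* For each unlabeled point, condition on its pair, or on its label if that label is unpaired. Its planted sign remains fair and independent of $\xi$. Up to a common additive constant, the value of column $l$ is now $\langle w,\sigma_l\rangle$, where $w$ is determined by the rewards.

Put $\lambda^2=d/16$. Following Montgomery-Smith (1990), use the threshold
$$\theta=\min_{w=w'+w''}\big(\|w'\|_1+\lambda\|w''\|_2\big)=\max_{\|v\|_\infty\le1,\ \|v\|_2\le\lambda}\langle w,v\rangle.$$
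The equality is norm duality.

*Condition (i).* Take an optimal decomposition. The planted value can exceed $\theta$ only if $\langle w'',\sigma_0\rangle>\lambda\|w''\|_2$. Split this inner product into its mean given $\xi$ and a centered remainder.

By Hoeffding's inequality, the remainder exceeds $\lambda\|w''\|_2/2$ with probability at most $e^{-\lambda^2/8}\le1/(16T)$.

The conditional mean is a sum of independent fair signs, one for each pair, multiplied by fixed coefficients. By Cauchy–Schwarz, their squares sum to at most $2m\varepsilon^2\|w''\|_2^2$. The mean therefore exceeds $\lambda\|w''\|_2/2$ with probability at most
$$\exp\big(-\lambda^2/(16m\varepsilon^2)\big).$$
If $\log(8T)\le K_0$, this is at most $(8T)^{-2}\le1/(16T)$. Otherwise the mean is always at most $\varepsilon\sqrt n\|w''\|_2\le\lambda\|w''\|_2/2$. Thus (i) holds.

*Condition (ii).* Take a maximizer $v$ with $v_iw_i\ge0$ for all $i$. Replace each coordinate of magnitude greater than $1/2$ by its sign, obtaining $v'$. Then
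$$\langle w,v'\rangle\ge\theta,\qquad\|v'\|_2^2\le4\lambda^2=d/4.$$
Under independent signs with means $v_i'$, Lemma 10 with $\rho=1/4$ shows that the threshold is reached with probability at least $1/48$. The likelihood ratio of this law against fair signs has second moment
$$\prod_i(1+v_i'^2)\le e^{d/4}.$$
By Cauchy–Schwarz, each decoy reaches the threshold with probability at least $\beta=48^{-2}e^{-d/4}$.

We have $d>500$ and $8T\le e^{d/256}$. With $M'=M$, the left side of (8) is at least $e^{0.44d}/5000$, and the right side is at most $de^{d/256}$. Hence Lemma 9 applies.

*Regret in case (a).* The blind classifier is independent of $Y$, so its ITCA is at most $f$ for every combination. Combining labels according to $\xi_y$ and predicting by $Z_0$ gives $(1+\varepsilon)f$.

No output exceeds $\mathrm{OPT}$. Indeed, given the decoys and its own randomization, any classifier is a function of $\sigma_0$. It is then either constant or equal to $Z_0$ up to renaming. The regret, averaged over $\xi$, is therefore at least $\frac34\varepsilon f\ge\varepsilon/4$.

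*Regret in case (b).* An allowed class contains at most half of any group. The blind classifier therefore has accuracy at most $1/2$.

Given all features, each label has posterior probability at most $(1+\varepsilon)K/(2K_0)$. No classifier can thus have accuracy above $(1+\varepsilon)/2$. The planted classifier attains this accuracy for the combination defined by group and sign. The average regret is at least $\frac34\cdot\frac\varepsilon2\log K$.

In both cases, some fixed $\xi$ has at least the average regret. ∎

### B.4 Proof of Proposition 5

Let $\xi$ be uniform on $[K]^{K_0}$ and $Z_0=\xi(Y)$. Use $M=2^d-1$ independent uniform decoys.

Arrange the sample in $m$ rows, each containing one point of every label. Within one row, the planted column and a decoy column have the same law. Given rewards, let $\theta_a$ be the largest value that row $a$ reaches with probability at least $1/(8Tm)$. Put $\theta=\sum_a\theta_a$.

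A union bound over rows gives (i). The rows of a decoy are independent, so (ii) holds with
$$\beta=(8Tm)^{-m}\ge e^{-d/8}.$$
Since $8T\le e^{d/8}$ and $d\ge17$, condition (8) holds with $M'=M$.

The blind classifier is independent of $Y$, so its ITCA is at most $\max_{0<p\le1}p\log(1/p)=1/e$. Choose a fixed $\xi$ as in Appendix B.2. ∎

## Appendix C Search for ordinal labels

**Proof of Proposition 2(a).** Replace Step 2 by maximization of $(\widehat P-Q_{q^t})g$ over
$$\mathcal G=\Big\{(x,y)\mapsto\omega_\pi(y)\mathbf 1\{h_{\pi(y)}(x)=\pi(y)\}:\ \pi\in\mathcal A,\ h_1,\dots,h_K\in\mathcal H\Big\}.$$
For fixed $\pi$, this maximization separates over classes, and the weight is a nonnegative constant on each class. One training for each interval and each class name therefore suffices. This is at most $KK_0^2$ trainings per round.

The class $\mathcal G$ contains every $u_{\pi,h}$, so (6) and (7) hold with $\alpha=1$. We have $|\mathcal A|\le(KK_0)^K$, and each family $\{\mathbf 1\{h=k\}:h\in\mathcal H\}$ has VC dimension at most $d$. Thus Lemma 8 applies with $D=CKd\log n$. Symmetrization and the maximal inequality for a finite class also give
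$$\mathbb E\sup_{g\in\mathcal G}(\widehat P-P)g\le CW\sqrt{D/n}.$$
The comparison step of Theorem 1 completes the proof. ∎

**Proof of Proposition 2(b).** For a family $\mathcal S$ of intervals, define
$$F(\mathcal S)=\sum_i a_i\max_{A\in\mathcal S}q_i^t(A)\log\frac1{p(A)},\qquad F(\varnothing)=0.$$
This function is monotone and submodular. Step 1 maximizes it over disjoint families, because gaps can be filled with singletons without decreasing $F$. We use the primal-dual method of Chekuri and Quanrud (2023) and include its short analysis.

Scan all intervals in increasing order of right endpoint, maintaining a stack $\mathcal S$. For the current interval $A$, let
$$\Delta_A=F(\mathcal S\cup\{A\})-F(\mathcal S),$$
and let $c_A$ be the total weight of stacked intervals meeting $A$. If $\Delta_A>2c_A$, push $A$ with weight $\Delta_A-c_A$.

Let $w$ be the final total weight. Each pushed weight is at least $\Delta_A/2$, so $F(\mathcal S)\le2w$.

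Let $\mathcal O$ be an optimal disjoint family. If a stacked interval contributes to $c_A$, then $A$ contains its right endpoint. Hence $\sum_{A\in\mathcal O}c_A\le w$. Monotonicity and submodularity give
$$F(\mathcal O)\le F(\mathcal S)+\sum_{A\in\mathcal O\setminus\mathcal S}\Delta_A\le4w.$$

Now empty the stack in reverse order, keeping each interval that is disjoint from those already kept. Call the resulting family $\mathcal S'$. Each discarded interval contributes its weight to $c_A$ for some $A\in\mathcal S'$. By submodularity,
$$F(\mathcal S')\ge\sum_{A\in\mathcal S'}\Delta_A\ge w\ge F(\mathcal O)/4.$$
There are $O(K_0^2)$ intervals, so the procedure uses polynomially many operations. With $j=1$, the other steps and the linear program (2) also have polynomial size. ∎
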